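# Logarithmically many redundant multicast trees protect undirected networks against risk groups of bounded size

Claude

*Autonomous unpublished manuscript*

**Abstract** Two redundant multicast trees cannot in general protect every destination against a list of shared risk link groups (SRLGs). This paper bounds the number of trees needed when the network is undirected and the groups have bounded size. We show that every connected undirected network with a source has a random spanning tree with the following property. If any $f$ links fail and a destination remains connected to the source, then its tree path is intact with probability at least $2^{-f}$. This probability is best possible. A second random tree achieves $54^{-f}$ when nodes may also fail, and in that case the base cannot be less than $1+\sqrt2$. Both trees can be sampled in polynomial time without knowing the groups. Consequently, for fixed $f$, a family of $O(\log n)$ trees in an $n$-node network serves every destination that any rerouting could serve after at most $f$ failures. The order $\log n$ is optimal for $f\ge2$, whereas directed networks can require $\Omega(n)$ trees for $f=2$. We also bound the cost of the trees against that of the cheapest survivable subnetwork. For link groups, the worst-case ratio for the linear programming (LP) relaxation of a covering tree model is exactly $2^f$.

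**Keywords** Multicast · Shared risk link groups · Redundant trees · Random spanning tree · Linear relaxation

## 1 Introduction

We consider multicast protection on a simple connected undirected network $G=(V,E)$ with $n\ge2$ nodes and $m$ links. There are a source $s$, a nonempty set of destinations $D\subseteq V\setminus\{s\}$, and a set $B$ of risk groups. Each $b\in B$ specifies a set $F_b\subseteq V\cup E$ of at most $f$ elements that fail together. We call $b$ a *link group* if $F_b\subseteq E$. A *multicast tree* is a tree of $G$ that contains $s$ and $D$.

A node $d$ is *reachable under* $F$ if $s,d\notin F$ and $G-F$ contains an $s$–$d$ path. A tree *protects* the pair $(d,F)$ if its $s$–$d$ path contains no element of $F$. The task is to fix a small family of multicast trees in advance so that every reachable pair $(d,F_b)$ is protected by one of them. Such a family delivers to every destination that could be served by rerouting after the failure.

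Preplanned trees are attractive because recovery only requires a destination to switch from one tree to another. Itai and Rodeh [8] showed that two trees handle a single failure in a 2-connected network, and Médard et al. [13] developed this into a protection scheme. In real networks, one conduit cut can disable several links. Liang and Chaovalitwongse [12] therefore studied pairs of trees with SRLG-diverse paths, and compared the LP bounds of edge-, path- and tree-based models. However, such a pair need not exist, and deciding whether a diverse pair of paths exists is NP-complete already for one destination [7]. This leaves open how many trees protection against risk groups requires.

One tree per group is always enough, but there may be $n^{\Omega(f)}$ groups. Earlier general improvements need further assumptions. Independent spanning trees give $f+1$ trees in $(f+1)$-connected networks for $f\le3$ [4,5,8,19]. Disjoint connected dominating sets handle larger $f$ when the connectivity exceeds $f$ by a polylogarithmic factor in $n$ [2]. Replacement path coverings [9,18] need no connectivity assumption. They use about $L^f\log n$ subgraphs for fixed $f$, where $L$ bounds the length of the surviving paths, and $L$ can be of order $n$.

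We show that for fixed $f$, $O(\log n)$ trees suffice in every undirected network, whatever its connectivity, degrees and path lengths. The bound is $O(f2^f\log n)$ for link groups and $O(f54^f\log n)$ for general groups. To our knowledge, no bound polylogarithmic in $n$ was previously known for general networks and every fixed $f$. The main step is to construct a random tree that protects each reachable pair with a probability independent of $n$. The uniform spanning tree does not have this property: on a cycle, it avoids a given link at the source with probability only $1/n$.

Several ingredients have antecedents. Uniform sampling from the cycle space was used to detect small cuts by Pritchard and Thurimella [15]. Sheffield [17] associated a depth-first search tree with each even subgraph of a hexagonal lattice domain, and the procedure of Sect. 3 is an analogue of his exploration tree for arbitrary graphs. Section 4 uses a Robbins orientation [16], Kosinas's classification of the pieces of a damaged search tree [11], and random node sampling as in [6,14]. Parter et al. [14] handle node failures through link failures by means of low-degree trees, which our reduction does not need.

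Section 2 states two optimization models. Section 3 treats link failures, and Sect. 4 treats link and node failures. Section 5 bounds the number and the cost of the trees. Section 6 gives worst-case instances, and Sect. 7 summarizes the bounds.

## 2 Network-based and tree-based models

We use the following notation.

- $c_e\ge0$ is the cost of link $e$, and $c_t$ is the total cost of the links of a tree $t$.
- $T$ is the set of multicast trees, and $t[u,v]$ is the $u$–$v$ path in a tree $t$.
- $R$ is the set of pairs $(d,b)\in D\times B$ such that $d$ is reachable under $F_b$. We assume that the sets $F_b$ are distinct and include the empty set. Hence $1\le|R|\le n(n+m+1)^f\le n^{2f+1}$.
- $\gamma^t_{db}=1$ if $t$ protects $(d,F_b)$, and $\gamma^t_{db}=0$ otherwise.

The network-based model allows arbitrary rerouting inside the purchased subnetwork $H$:

$$(M_N)\qquad \min\ \sum_{e\in H}c_e \tag{1}$$

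$$\text{s.t.}\quad (V,H)-F_b \text{ contains an } s\text{–}d \text{ path}\quad\forall (d,b)\in R,\qquad H\subseteq E. \tag{2}$$

For link groups, this is single-source bulk-robust network design [1,3].

The covering tree model allows only preplanned trees and pays for each tree separately:

$$(M_C)\qquad \min\ \sum_{t\in T}c_tw_t \tag{3}$$

$$\text{s.t.}\quad \sum_{t\in T}\gamma^t_{db}w_t\ge1\quad\forall(d,b)\in R,\qquad w_t\in\{0,1\}\quad\forall t\in T. \tag{4}$$

It adapts the tree-based model of [12] to an unrestricted number of trees. Its linear relaxation $LM_C$ has $w_t\ge0$. As in [12], $\nu(\cdot)$ denotes the optimal value of a model.

## 3 Link failures

For a connected graph $H$ and a node $r$, we define a random spanning tree $\mathrm{Tree}(H,r)$ recursively. If $H$ has one node, it is returned. Otherwise, a link $e=ru$ at $r$ is chosen by any fixed rule, and there are two cases.

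- **The link $e$ is a bridge.** Let $H_r$ and $H_u$ be the components of $H-e$ containing $r$ and $u$. Return the union of $\mathrm{Tree}(H_r,r)$, the link $e$, and $\mathrm{Tree}(H_u,u)$.
- **The link $e$ is not a bridge.** Toss a fair coin. On heads, return $\mathrm{Tree}(H-e,r)$. On tails, compute $t'=\mathrm{Tree}(H-e,u)$, let $e'$ be the last link of $t'[u,r]$, and return $t=t'-e'+e$.

On tails, $e'$ lies on the unique cycle of $t'+e$, so $t$ is a spanning tree. Moreover, for every node $v$, the link sets satisfy

$$t[r,v]\subseteq t'[u,v]\cup\{e\}. \tag{5}$$

Indeed, if $t'[u,v]$ passes through $r$, then $t[r,v]$ is its final segment. Otherwise $t'[u,v]$ avoids $e'$, and $t[r,v]$ consists of $e$ followed by $t'[u,v]$. Each nontrivial call removes one link, so the procedure takes $O(m^2)$ time.

An *$(r,v)$-join* is a set of links whose odd-degree nodes are exactly $r$ and $v$ if $r\ne v$, and which has no odd-degree node if $r=v$. Let $\mu(H)$ be the number of links of $H$, minus its number of nodes, plus its number of components. If $r$ and $v$ lie in the same component, the $(r,v)$-joins form a coset of the binary cycle space, so there are $2^{\mu(H)}$ of them.

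Fix a set $F$ of links. For connected $H$, let $q(H,r,v)$ be the fraction of $(r,v)$-joins of $H$ that are disjoint from $F$. Put $\chi_e=1$ if $e\notin F$, and $\chi_e=0$ otherwise.

**Lemma 1** *If $t=\mathrm{Tree}(H,r)$, then $\Pr(t[r,v]\cap F=\emptyset)\ge q(H,r,v)$ for every node $v$.*

*Proof* Denote the probability by $p(H,r,v)$. We use induction on the number of links. For a single node, both sides equal 1.

Suppose that $e=ru$ is a bridge. If $v\in H_r$, then by parity no $(r,v)$-join contains $e$. Hence

$$q(H,r,v)=q(H_r,r,v)\,q(H_u,u,u)\le p(H_r,r,v)=p(H,r,v).$$

If $v\in H_u$, then every $(r,v)$-join contains $e$. Hence

$$q(H,r,v)=\chi_e\,q(H_r,r,r)\,q(H_u,u,v)\le\chi_e\,p(H_u,u,v)=p(H,r,v).$$

Now suppose that $e$ is not a bridge. The $(r,v)$-joins that omit $e$ are the $(r,v)$-joins of $H-e$. Those that contain $e$ are obtained by adding $e$ to the $(u,v)$-joins of $H-e$. Since $H-e$ is connected, the two classes have equal size. Therefore

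$$\begin{aligned}
q(H,r,v)&=\tfrac12\,q(H-e,r,v)+\tfrac12\,\chi_e\,q(H-e,u,v)\\
&\le\tfrac12\,p(H-e,r,v)+\tfrac12\,\chi_e\,p(H-e,u,v)\\
&\le p(H,r,v),
\end{aligned}$$

where the last step is due to Eq. 5. □

**Theorem 1** *Let $G$ be a connected undirected network and let $t=\mathrm{Tree}(G,s)$. For every $F\subseteq E$ and every node $d$ reachable under $F$, the tree $t$ protects $(d,F)$ with probability at least $2^{-|F|}$.*

*Proof* The $(s,d)$-joins disjoint from $F$ are the $(s,d)$-joins of $G-F$. As $d$ is reachable, $q(G,s,d)=2^{\mu(G-F)-\mu(G)}$. Deleting one link lowers $\mu$ by at most one, so $q(G,s,d)\ge2^{-|F|}$. The claim follows from Lemma 1. □

## 4 Link and node failures

Replacing a failed node by all its links gives a bound that is exponentially small in its degree. We avoid this loss by thinning the network at random before applying Theorem 1. With probability $2^{-O(f)}$, the destination stays reachable and each failed node then acts like a single failed link.

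### 4.1 Construction

The construction has three steps. All choices not described as random follow a fixed rule.

**Step 1.** Take a depth-first search tree $t_1$ of $G$ rooted at $s$. Direct its links from parent to child. Every other link joins a node to one of its ancestors; direct it toward the ancestor and call it a *back link*. Form $X_1\subseteq V$ by including each node independently with probability $1/3$. Delete every back link whose head is in $X_1$, and call the result $G_1$.

**Step 2.** Reverse every bridge of $G_1$. Bridges belong to $t_1$, so they now point from child to parent. Choose a spanning tree $t_2$ of $G_1$ whose links are all directed toward $s$; Lemma 2 shows that one exists. Form $X_2\subseteq V$ by including each node independently with probability $1/2$. Delete every link outside $t_2$ whose tail is in $X_2$, and call the result $G_2$.

**Step 3.** Ignore the directions and return $\mathrm{Tree}(G_2,s)$.

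The graphs $G_1$ and $G_2$ are connected and spanning, since they contain $t_1$ and $t_2$ respectively. The directions serve only to define the deletions. Connectivity and paths are undirected unless stated otherwise.

**Lemma 2** *After the bridges are reversed, every node of $G_1$ has a directed path to $s$.*

*Proof* It suffices to show that each $v\ne s$ has a directed path to a proper ancestor in $t_1$. If the link between $v$ and its parent is a bridge, it is such a path. Otherwise, some back link of $G_1$ leads from a node $w$ in the subtree of $v$ to a proper ancestor of $v$. This back link closes a cycle containing $t_1[v,w]$. Hence no link of $t_1[v,w]$ was reversed, and this path followed by the back link is directed. □

### 4.2 Analysis

Fix a set $F\subseteq V$ of $f$ nodes and a node $d$ reachable under $F$. In particular, $s,d\notin F$.

**Lemma 3** *There is a set $W_1\subseteq V\setminus F$, not depending on the random choices, such that $|W_1|\le2f$ and $d$ is reachable in $G_1-F$ whenever $X_1\cap W_1=\emptyset$.*

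*Proof* Call the components of $t_1-F$ *pieces*. A piece is *inner* if it contains the parent of a node of $F$. There are at most $f$ inner pieces.

Consider a link of $G-F$ that joins two different pieces. It is a back link, and the tree path from its head down to its tail meets $F$. The parent of the first node of $F$ on that path lies in the same piece as the head. Thus the head lies in an inner piece.

Contract each piece in $G-F$, and take a simple path from the piece of $s$ to the piece of $d$. Every link of this path has its head in an inner piece, and every piece is incident with at most two of its links. So the path has at most $2f$ links. Let $W_1$ be the set of their heads in $G$. If $X_1\cap W_1=\emptyset$, these links survive Step 1, and together with the pieces they connect $s$ to $d$. □

If $F\subseteq X_1$, then no back link of $G_1$ enters a node of $F$. A link to a child can enter a node only if it was reversed. We obtain the following property:

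$$\text{each } x\in F \text{ is entered by at most one link of } G_1 \text{ that is not a bridge of } G_1. \tag{6}$$

**Lemma 4** *Fix an outcome of Step 1 in which $F\subseteq X_1$ and $d$ is reachable in $G_1-F$. There is a set $W_2\subseteq V\setminus F$, not depending on $X_2$, such that $|W_2|\le f$ and $d$ is reachable in $G_2-F$ whenever $X_2\cap W_2=\emptyset$.*

*Proof* Let $Y$ be the node set of the component of $G_1-F$ containing $s$ and $d$. Consider a component of the forest induced by $t_2$ on $Y$ that does not contain $s$. Following $t_2$ toward $s$, we leave this component along a link $y\to x$ with $y\in Y$ and $x\notin Y$. By the definition of $Y$, we have $x\in F$.

This link is not a bridge of $G_1$. If it were, $x$ would be the parent of $y$ in $t_1$, and every $s$–$y$ path in $G_1$ would contain $x$, contrary to $y\in Y$. Different components give different links. By Eq. 6 there are at most $f$ such links, so the forest has at most $f+1$ components.

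Since $G_1$ induces a connected graph on $Y$, at most $f$ further links with both ends in $Y$ make the forest connected. Let $W_2$ be the set of their tails. If $X_2\cap W_2=\emptyset$, these links survive Step 2, as do all links of $t_2$. □

**Lemma 5** *Suppose that $F\subseteq X_1\cap X_2$ and that $d$ is reachable in $G_2-F$. There is a set $F'$ of at most $f$ links such that $d$ is reachable in $G_2-F'$ and every simple $s$–$d$ path in $G_2-F'$ avoids $F$.*

*Proof* Each $x\in F$ belongs to $X_2$ and differs from $s$. So exactly one link of $G_2$ leaves $x$, namely its outgoing link in $t_2$. Let $F'$ consist of these links. Since $G_2-F$ is a subgraph of $G_2-F'$, the node $d$ is reachable in $G_2-F'$.

Suppose that a simple $s$–$d$ path in $G_2-F'$ contains some $x\in F$. It uses two links at $x$, and both are directed into $x$. By Eq. 6, one of them is a bridge of $G_1$. The path crosses this bridge exactly once, so the bridge separates $s$ from $d$ in $G_1$. Then every $s$–$d$ path in $G_1$ contains $x$. This contradicts the reachability of $d$ in $G_2-F$. □

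**Theorem 2** *For every connected undirected network $G$ with source $s$, one can sample in $O(m^2)$ time a spanning tree $t$ with the following property. For every $F\subseteq V\cup E$ and every node $d$ reachable under $F$, the tree $t$ protects $(d,F)$ with probability at least $54^{-|F|}$.*

*Proof* First let $F\subseteq V$, put $f=|F|$, and use Steps 1–3. By Lemma 3, with probability at least $(1/3)^f(2/3)^{2f}$ we have $F\subseteq X_1$ and $d$ is reachable in $G_1-F$.

Condition on any such outcome. By Lemma 4, with probability at least $4^{-f}$ we also have $F\subseteq X_2$ and $d$ is reachable in $G_2-F$.

Condition on any such outcome as well, and take $F'$ from Lemma 5. By Theorem 1, the $s$–$d$ path of $\mathrm{Tree}(G_2,s)$ avoids $F'$ with probability at least $2^{-f}$, and it then avoids $F$. The product of the three bounds is

$$\left(\tfrac4{27}\right)^f\left(\tfrac14\right)^f\left(\tfrac12\right)^f=54^{-f}.$$

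To cover all $F\subseteq V\cup E$ with one distribution, run Steps 1–3 on the graph obtained by subdividing every link of $G$ once. A failed link corresponds to a failed subdividing node. From the resulting tree, remove the subdividing nodes that are leaves and suppress the others. This gives a spanning tree of $G$ with the corresponding paths. Steps 1 and 2 take linear time, so the total time is $O(m^2)$. □

*Remark 1* The bounds also hold when a link can fail in one direction only, as in the arc-based model of [12] on a bidirectional network. Suppose that a directed $s$–$d$ path survives. Let $U$ be the set of failed nodes, and let $L$ be the set of links with a failed direction. Contract the components of $G-U-L$. Choose a simple path from the component of $s$ to that of $d$ which uses links of $L$ in working directions, and let $L'$ be the remaining links of $L$. In $G-U-L'$, the links of $L\setminus L'$ are bridges, and every simple $s$–$d$ path crosses them in those directions. It therefore suffices to protect $(d,U\cup L')$.

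## 5 Number and cost of the trees

Put $\lambda=2$ if all groups are link groups, and $\lambda=54$ otherwise. Define

$$N=\left\lceil\lambda^f\ln(2|R|)\right\rceil=O(f\lambda^f\log n). \tag{7}$$

**Theorem 3** *In a connected undirected network with groups of size at most $f$, there are at most $N$ spanning trees that together protect every pair in $R$. They can be found in expected time polynomial in $n$, $|B|$ and $\lambda^f$. In particular, $O(f\lambda^f\log n)$ trees protect every reachable node against every set of at most $f$ failures.*

*Proof* Sample $N$ independent trees from Theorem 1 or Theorem 2. A fixed pair in $R$ is left unprotected with probability at most $\exp(-N\lambda^{-f})\le1/(2|R|)$. Hence all pairs are protected with probability at least $1/2$. We check the sample and repeat if necessary. For the last statement, let $D=V\setminus\{s\}$ and let $B$ list all sets of at most $f$ elements of the permitted kind. □

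With several sources, as in [12], Theorem 3 can be applied to each source separately. Every destination that remains connected to some surviving source is then served.

In an $(f+1)$-connected network, all surviving nodes remain reachable after $f$ failures that spare the source. So for every fixed $f$, the multi-tree reliability sought in [8] is achieved with $O(\log n)$ trees.

**Theorem 4** *In a connected undirected network with groups of size at most $f$,*

$$\nu(LM_C)\le\lambda^f\,\nu(M_N)\qquad\text{and}\qquad\nu(M_N)\le\nu(M_C)\le N\,\nu(M_N). \tag{8}$$

*Moreover, any feasible solution of $M_N$ can be converted, within the time bound of Theorem 3, into a feasible solution of $M_C$ that costs at most $N$ times as much.*

*Proof* The union of the trees in a solution of $M_C$ satisfies Eq. 2. Thus $\nu(M_N)\le\nu(M_C)$.

Conversely, let $H$ be feasible for $M_N$, and let $H_0$ be the component of $(V,H)$ containing $s$. Because $B$ contains the empty group, $H_0$ contains $D$. Every pair in $R$ is reachable within $H_0$. Every spanning tree of $H_0$ is a multicast tree and costs at most as much as $H$.

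Apply Theorem 1 or Theorem 2 to $H_0$, and let $w_t$ be $\lambda^f$ times the probability of $t$. Then $w$ is feasible for $LM_C$ and costs at most $\lambda^f$ times the cost of $H$. The sampling argument of Theorem 3, applied in $H_0$, gives the remaining claims. □

For link groups, Chekuri and Jain [3, Theorem 1.4] give a randomized $\tilde O(f^2\log^2n)$-approximation for $M_N$ that runs in time $n^{O(f)}$. Together with Theorem 4, it yields a randomized polynomial-time polylogarithmic approximation for $M_C$ for link groups of any fixed size.

## 6 Worst-case instances

In each instance below, $B$ consists of the groups described and the empty group.

### 6.1 Link groups

Let $k\ge f$ and $L\ge2$. Take junction nodes $s=v_0,v_1,\dots,v_k=d$. Join $v_{i-1}$ to $v_i$ by two internally disjoint paths of $L$ links, called the *sides* of cycle $i$. All costs are 1, and $D=V\setminus\{s\}$.

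For every choice of $f$ cycles and one side of each, form the group consisting of the first links of the $f$ opposite sides. The node $d$ is reachable under this group. A tree protects $d$ against it exactly when its $s$–$d$ path uses the chosen sides.

**Lemma 6** *The probability $2^{-|F|}$ in Theorem 1 is best possible. For link groups of size at most $f$, the supremum of $\nu(LM_C)/\nu(M_N)$ is exactly $2^f$.*

*Proof* Let $k=f$. There are $2^f$ nonempty groups, and each tree protects $d$ against exactly one of them. This proves the first claim.

Summing the corresponding constraints in Eq. 4 gives $\sum_tw_t\ge2^f$. Every multicast tree costs $f(2L-1)$, while $\nu(M_N)\le2Lf$. The ratio is therefore at least $2^f(1-\frac1{2L})$. Letting $L$ grow and using Theorem 4 completes the proof. □

The next proof is the classical counting argument for independent families of sets [10].

**Lemma 7** *Let $f\ge2$ and $L=2$, so that $n=3k+1$. Every feasible solution of $M_C$ has at least $2^{f-2}\log_2(k-f+2)$ trees. Its cost is at least $\frac34\,2^{f-2}\log_2(k-f+2)\,\nu(M_N)$.*

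*Proof* Suppose that there are $K$ trees. Record the sides used by their $s$–$d$ paths as the rows of a $K\times k$ binary matrix. Every binary pattern must occur on every set of $f$ columns.

Some pattern on the first $f-2$ columns occurs in at most $K/2^{f-2}$ rows. On these rows the other $k-f+2$ columns are pairwise distinct, since any two of them must show the pattern $(0,1)$. Hence $2^{K/2^{f-2}}\ge k-f+2$. Finally, each tree costs $3k$, and $\nu(M_N)\le4k$. □

The exponential dependence on $f$ persists when each destination has its own pair of diverse paths.

**Lemma 8** *For every $g\ge1$, there is an undirected instance with link groups of size $f=2g+1$ in which every destination has two SRLG-diverse paths from $s$, but at least $2^g$ trees are needed.*

*Proof* Take a complete binary tree of depth $g$ rooted at $s$, and join its leaves $a_1,\dots,a_{2^g}$ to a new node $u$. Take a second such tree rooted at $u$, whose leaves $d_1,\dots,d_{2^g}$ are the destinations. Add the links $sd_i$.

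Let $P_i$ be the path from $s$ through the first tree to $a_i$, then to $u$, and then through the second tree to $d_i$. Group $i$ consists of $sd_i$ and the $2g$ links of the two binary trees that branch off $P_i$.

The link $sd_i$ lies only in group $i$, and $P_i$ avoids that group. So these two paths are SRLG-diverse. When group $i$ fails, $P_i$ is the only simple $s$–$d_i$ path. A tree containing $P_i$ has $a_i$ as the parent of $u$, so different indices need different trees. □

### 6.2 Node groups

**Lemma 9** *Let $\pi_0=1$, $\pi_1=2$ and $\pi_f=2\pi_{f-1}+\pi_{f-2}$, so that $\pi_f\ge(1+\sqrt2)^{f-1}$. For each $f\ge1$, there is an undirected network with one destination and $\pi_f$ groups of $f$ nodes such that the destination is reachable under each group, but no tree protects it against two of them. Hence the base 54 in Theorem 2 cannot be replaced by any number less than $1+\sqrt2$.*

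*Proof* Let $V=\{0,\dots,4f+1\}$, $s=0$ and $d=4f+1$. Join two nodes when they differ by 1 or 2. A set of nodes other than $s$ and $d$ separates $s$ from $d$ exactly when it contains two consecutive integers.

Build a group by starting at position $j=0$ and making moves of three kinds:

- add $j+3$ to the group and move there;
- add $j+4$ to the group and move there;
- add $j+2$ and $j+5$ to the group and move to $j+5$.

There are $\pi_f$ sequences of moves that add exactly $f$ nodes. These nodes lie between 2 and $4f$, and no two of them in one group are consecutive.

Two different sequences first differ at a common position $j$. The union of their groups then contains $\{j+3,j+4\}$, $\{j+2,j+3\}$ or $\{j+4,j+5\}$. So no $s$–$d$ path avoids both groups. □

### 6.3 Directed networks

**Lemma 10** *For every even $n\ge4$, there is a directed network with $n$ nodes, one destination and groups of two arcs that requires at least $(n-2)/2$ trees.*

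*Proof* Let $k=(n-2)/2$. Take directed paths $x_0,\dots,x_{k+1}$ and $y_0,\dots,y_{k+1}$ with $x_0=y_0=s$ and $x_{k+1}=y_{k+1}=d$. Add the arcs $y_i\to x_i$ for $1\le i\le k$. Group $i$ consists of $x_{i-1}\to x_i$ and $y_i\to y_{i+1}$.

When group $i$ fails, $d$ is reachable, but only through $y_i\to x_i$. A directed $s$–$d$ path contains at most one of the added arcs. Hence each group needs its own tree. □

## 7 Conclusion

Table 1 collects the bounds. In undirected networks with groups of fixed size $f\ge2$, the worst-case number of preplanned trees needed to match unrestricted rerouting is $\Theta(\log n)$. In directed networks it is at least linear in $n$.

**Table 1** Worst-case bounds, for $f\ge2$ and $n$ large relative to $f$

| Failures | Best guaranteed protection probability | Number of trees |
|---|---|---|
| $f$ links, undirected | exactly $2^{-f}$ | $\Omega(2^f\log n)$ and $O(f2^f\log n)$ |
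| $f$ links or nodes, undirected | between $54^{-f}$ and $(1+\sqrt2)^{1-f}$ | $\Omega(2^f\log n)$ and $O(f54^f\log n)$ |
| 2 arcs, directed | $O(1/n)$ | $\Omega(n)$ |

Two gaps remain. For link groups, the bounds on the number of trees differ by a factor $O(f)$. For node groups, the best base is only known to lie between $1+\sqrt2$ and $54$. The constructions also place no limit on path length. Finally, the exponential dependence on $f$ is unavoidable in general, so protection against very large groups, such as regional disasters, will have to use further structure of the groups.

## References

1. Adjiashvili, D., Stiller, S., Zenklusen, R.: Bulk-robust combinatorial optimization. Math. Program. **149**, 361–390 (2015)
2. Censor-Hillel, K., Ghaffari, M., Kuhn, F.: A new perspective on vertex connectivity. Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (2014)
3. Chekuri, C., Jain, R.: Approximation algorithms for network design in non-uniform fault models. arXiv:2403.15547 (2024)
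4. Cheriyan, J., Maheshwari, S.N.: Finding nonseparating induced cycles and independent spanning trees in 3-connected graphs. J. Algorithms **9**, 507–537 (1988)
5. Curran, S., Lee, O., Yu, X.: Finding four independent trees. SIAM J. Comput. **35**, 1023–1058 (2006)
6. Dinitz, M., Krauthgamer, R.: Fault-tolerant spanners: better and simpler. Proceedings of the ACM Symposium on Principles of Distributed Computing (2011)
7. Hu, J.Q.: Diverse routing in optical mesh networks. IEEE Trans. Commun. **51**(3), 489–494 (2003)
8. Itai, A., Rodeh, M.: The multi-tree approach to reliability in distributed networks. Inf. Comput. **79**, 43–59 (1988)
9. Karthik, C.S., Parter, M.: Deterministic replacement path covering. Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (2021)
10. Kleitman, D.J., Spencer, J.: Families of $k$-independent sets. Discrete Math. **6**, 255–262 (1973)
11. Kosinas, E.: Connectivity queries under vertex failures: not optimal, but practical. Proceedings of the European Symposium on Algorithms (2023)
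12. Liang, Z., Chaovalitwongse, W.A.: Bounds of redundant multicast routing problem with SRLG-diverse constraints: edge, path and tree models. J. Glob. Optim. **48**, 335–345 (2010)
13. Médard, M., Finn, S.G., Barry, R.A., Gallager, R.G.: Redundant trees for preplanned recovery in arbitrary vertex-redundant or edge-redundant graphs. IEEE/ACM Trans. Netw. **7**(5), 641–652 (1999)
14. Parter, M., Petruschka, A., Pettie, S.: Connectivity labeling and routing with multiple vertex failures. Proceedings of the ACM Symposium on Theory of Computing (2024). arXiv:2307.06276
15. Pritchard, D., Thurimella, R.: Fast computation of small cuts via cycle space sampling. ACM Trans. Algorithms **7**(4), Article 46 (2011)
16. Robbins, H.E.: A theorem on graphs, with an application to a problem of traffic control. Am. Math. Mon. **46**, 281–283 (1939)
17. Sheffield, S.: Exploration trees and conformal loop ensembles. Duke Math. J. **147**, 79–129 (2009)
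18. Weimann, O., Yuster, R.: Replacement paths and distance sensitivity oracles via fast matrix multiplication. ACM Trans. Algorithms **9**(2), Article 14 (2013)
19. Zehavi, A., Itai, A.: Three tree-paths. J. Graph Theory **13**, 175–188 (1989)
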